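\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{natbib}
\renewcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{The price of removing the observability monitor from moving horizon estimation with time-varying parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Schiller and M\"uller (2024) bound the error of a moving horizon estimator for states and time-varying parameters by a quantity that contracts on observable windows and merely accumulates disturbances on the others. Their scheme needs a monitor, which reports whether the estimated and the unknown true trajectory form an observable pair. We show that, in general, no test on measured data can replace it. For a range sensor that meets all their assumptions, every deterministic estimator using only input-output data exceeds the bound by a worst-case factor of order at least $k$ after $k$ windows, whatever its horizon and memory. If the bound may grow by $1+\eps$ on each unobservable window, the factor is $\min\{k,1/\eps\}$. Keeping the original bound requires consulting the monitor at a positive rate. We match the lower bound with a bank of moving horizon estimators with sum-of-norms costs, assuming that disturbance-free parameter predictions are admissible. A fixed, sufficiently long horizon suffices if these predictions shrink distances by at most a constant factor, as for random walks. For the remaining systems of the class, we use a horizon that is logarithmic in $\min\{k,1/\eps\}$.
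\end{abstract}

\begin{keyword}
Moving horizon estimation, parameter estimation, fundamental limitations.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Models used for control and diagnosis contain parameters that drift, and whether these can be inferred from measurements depends on how the system is excited. An estimator should forget its old errors while the data are informative, and it should not deteriorate while they are not. In this paper, we study how well the two requirements can be combined if the estimator is not told which case is present.

For exactly known models, moving horizon estimation (MHE) is robustly stable under detectability conditions in the form of incremental input/output-to-state stability (i-IOSS), see, e.g., \cite{Knuefer2023,Schiller2023c}. For unknown parameters, \cite{Sui2011} handled a loss of excitation by regularization. \cite{Muntwiler2023} showed by example that standard MHE can diverge under persistent noise without excitation, and obtained practical stability by never updating the parameter prior. A bound that holds without excitation and also improves with every informative window was derived by \cite{Schiller2023d} for constant parameters and by \cite{Schiller2024} for time-varying ones. These two schemes update the prior exactly when the estimated and the true trajectory form an \emph{observable pair}. The authors point out that this condition involves the unknown trajectory, and they suggest checking it locally along the estimate, compare also \cite{Flayac2023}. This leaves open whether the global bound can be attained from measured data at all. We are not aware of an earlier lower bound for this problem that covers all estimators.

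A different way to cope with unknown parameters is to run several observers and select one by a performance signal, see \citep{Chong2015,Meijer2021} for constant parameters under persistent excitation. \cite{Petri2023} reset the members of such a bank to the selected estimate, and unfalsified control ranks candidates by their worst past cost \citep{Stefanovic2008}. Our upper bound borrows these three ideas. Our lower bound combines the usual argument of two indistinguishable trajectories with an adversary that reacts to the algorithm, as is common in competitive analysis \citep{Borodin1998}.

We show that the bound of \cite{Schiller2024} cannot be attained from data, and we determine the order of the loss. To this end, we let the bound grow by a factor $1+\eps$, $\eps\in[0,1]$, on each unobservable window. For an analytic, globally Lipschitz system with one parameter, every deterministic data-based estimator needs a gain of order at least $\min\{k+1,1/\eps\}$ after $k$ windows (Theorem~\ref{thm:lower}). For $\eps=0$, a constant gain requires a positive rate of monitor queries (Corollary~\ref{cor:queries}), and the bound for constant parameters is unattainable as well (Corollary~\ref{cor:const}). We then design a data-based scheme whose gain has the order of the lower bound (Theorem~\ref{thm:upper}). It requires the nominal parameter predictions to be admissible. Its horizon can be fixed if they do not collapse distances, and is logarithmic in the gain otherwise.

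\textit{Notation} \ \ We write $\I_{[a,b]}$ and $\I_{\geq a}$ for the integers in $[a,b]$ and $[a,\infty)$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2=x^\top Qx$. Empty sums are zero and $1/0=\infty$.

\section{Problem setup}

We adopt the setting of \cite{Schiller2024}, that is,
\begin{subequations}\label{eq:sys}
\begin{align}
x_{t+1}&=f(x_t,z_t,u_t,w_t),\\
z_{t+1}&=g(z_t,u_t,w_t),\label{eq:sys_z}\\
y_t&=h(x_t,z_t,u_t,w_t).
\end{align}
\end{subequations}
Here $x$ is the state, $z$ the parameter, $u$ a known input, $w$ an unknown disturbance, and $y$ the output. They take values in closed subsets $\mathbb{X},\mathbb{Z},\mathbb{U},\mathbb{W},\mathbb{Y}$ of Euclidean spaces, and $f,g,h$ are continuous. Trajectories evolve in the set $\mathbb{D}$ of those points of $\mathbb{X}\times\mathbb{Z}\times\mathbb{U}\times\mathbb{W}$ that $(f,g,h)$ maps into $\mathbb{X}\times\mathbb{Z}\times\mathbb{Y}$.

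A \emph{segment} of length $n$ is a sequence $\{(x_j,z_j,u_j,w_j)\}_{j=0}^{n-1}$ in $\mathbb{D}$ that obeys~\eqref{eq:sys}, and $(x_n,z_n)$ is its end point. A segment of length zero is a point of $\mathbb{X}\times\mathbb{Z}$. The \emph{nominal prediction} $g^{(n)}(z)$ is the solution of~\eqref{eq:sys_z} after $n$ steps from $z$ with the given inputs and $w=0$.

\begin{assum}\label{ass:V}
There are a continuous function $V$ on $\mathbb{Z}\times\mathbb{Z}$ and matrices $\underline V,\overline V\succ0$, $Q_{\mathrm v}\succeq0$ with
\begin{align}
&\|z-\tilde z\|_{\underline V}\leq V(z,\tilde z)\leq\|z-\tilde z\|_{\overline V},\nonumber\\
&V(g(z,u,w),g(\tilde z,u,\tilde w))\leq V(z,\tilde z)+\|w-\tilde w\|_{Q_{\mathrm v}},\label{eq:V}
\end{align}
the latter for all $(x,z,u,w),(\tilde x,\tilde z,u,\tilde w)\in\mathbb{D}$. Moreover, for each $(z,u)\in\mathbb{Z}\times\mathbb{U}$ there is an $x$ with $(x,z,u,0)\in\mathbb{D}$.
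\end{assum}

The last sentence says that nominal predictions are admissible, so that~\eqref{eq:V} applies to them. This is used implicitly by \cite{Schiller2024}, and it is automatic without constraints.

\begin{defn}[Data-based estimator]\label{def:est}
A data-based estimator with horizon $N\in\I_{\geq1}$ is a sequence of deterministic maps. At time $t$, it receives an initial guess $(\hat x_0,\hat z_0)\in\mathbb{X}\times\mathbb{Z}$ and the data $\{(u_j,y_j)\}_{j=0}^{t-1}$. It returns an estimate $(\hat x_t,\hat z_t)$ and, if $t\geq N$, a segment $\hat X_t$ of length $N$ with the inputs $u_{t-N},\dots,u_{t-1}$.
\end{defn}

For MHE, $\hat X_t$ is the optimal segment and the estimate is its end point. Definition~\ref{def:est} imposes no such link, and no restriction on memory, regularity, or computation. In particular, it covers full information estimation, and MHE with any excitation test computed from data. We write $e_t=\|\hat x_t-x_t\|+\|\hat z_t-z_t\|$ for the error.

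\section{Detectability and observability concepts}

The next assumption and definition are also taken from \cite{Schiller2024}.

\begin{assum}[Exponential i-IOSS]\label{ass:W}
There are a continuous function $W$ on $\mathbb{X}\times\mathbb{X}$, matrices $\underline W,\overline W,S_{\mathrm w},Q_{\mathrm w},R_{\mathrm w}\succ0$, and $\eta_{\mathrm w}\in[0,1)$ with $\|x-\tilde x\|^2_{\underline W}\leq W(x,\tilde x)\leq\|x-\tilde x\|^2_{\overline W}$ and
\begin{align}
W(x^+,\tilde x^+)\leq{}&\eta_{\mathrm w}W(x,\tilde x)+\|z-\tilde z\|^2_{S_{\mathrm w}}\nonumber\\
&+\|w-\tilde w\|^2_{Q_{\mathrm w}}+\|y-\tilde y\|^2_{R_{\mathrm w}}\label{eq:W}
\end{align}
for all $(x,z,u,w),(\tilde x,\tilde z,u,\tilde w)\in\mathbb{D}$, where $x^+,\tilde x^+$ are the successor states and $y,\tilde y$ the outputs.
\end{assum}

\begin{defn}[Observable pairs]\label{def:obs}
Fix $S_{\mathrm o},P_{\mathrm o},Q_{\mathrm o},R_{\mathrm o}\succ0$ and $\eta_{\mathrm o}\in[0,1)$. Two segments of length $n$ with equal inputs form an observable pair if
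\begin{align}
\|z_0-\tilde z_0\|^2_{S_{\mathrm o}}\leq{}&\eta_{\mathrm o}^n\|x_0-\tilde x_0\|^2_{P_{\mathrm o}}\nonumber\\
&+\sum_{j=0}^{n-1}\big(\|w_j-\tilde w_j\|^2_{Q_{\mathrm o}}+\|y_j-\tilde y_j\|^2_{R_{\mathrm o}}\big).\label{eq:obs}
\end{align}
\end{defn}

We call a time $t\geq N$, and the window $\I_{[t-N,t-1]}$, \emph{observable} if $\hat X_t$ and the true segment on this window form an observable pair. A \emph{monitor} tells the estimator whether $t$ is observable once $\hat X_t$ has been returned.

For given $t$, let $\nu$ be the number of observable times among $t,t-N,t-2N,\dots$, and let $\nu_j$ count those that exceed $j$. The main theorem of \cite{Schiller2024} yields the following. Under Assumptions~\ref{ass:V} and~\ref{ass:W}, for every sufficiently large $N$ there are $C>0$ and $\lambda\in(0,1)$ such that their scheme, equipped with a monitor, satisfies
\begin{equation}\label{eq:SM}
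e_t\leq C\Big(\lambda^{\nu}e_0+\sum_{j=0}^{t-1}\lambda^{\nu_j}\|w_j\|\Big)
\end{equation}
for all $t$, all initial guesses, and all trajectories.

We embed this bound into a family. For $\lambda\in(0,1)$ and $\eps\in[0,1]$, let $\rho_t=e_0+\sum_{j<t}\|w_j\|$ if $t<N$, and otherwise
\begin{align}
\rho_t&=a_t\rho_{t-N}+\sum_{j=t-N}^{t-1}\|w_j\|,\label{eq:rho}\\
a_t&=\begin{cases}\lambda,&\text{if $t$ is observable},\\1+\eps,&\text{otherwise}.\end{cases}\nonumber
\end{align}
For $\eps=0$, $\rho_t$ lies between the bracket in~\eqref{eq:SM} and $1/\lambda$ times that bracket. We say that an estimator has \emph{gain} $C_t\geq0$ at time $t$ if $e_t\leq C_t\rho_t$ for all initial guesses and trajectories. Thus a monitor permits a constant gain with $\eps=0$. Without one, the relevant quantity is
\begin{equation}\label{eq:G}
G_k:=\sum_{j=0}^k(1+\eps)^{-j}.
\end{equation}
By the geometric series and Bernoulli's inequality,
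\[
\tfrac12\min\{k+1,1/\eps\}\leq G_k\leq2\min\{k+1,1/\eps\}.
\]

Our upper bound uses the functions $V$ and $W$ only through the following standard consequences, which are proved in Appendix~\ref{app:traj}.

\begin{lem}\label{lem:traj}
Under Assumptions~\ref{ass:V} and~\ref{ass:W}, there are $L\geq1$ and $\eta\in(0,1)$ such that any two segments of any length $n$ with equal inputs satisfy
\begin{align}
&\|z_n-\tilde z_n\|\leq L\Big(\|z_0-\tilde z_0\|+\sum_{j<n}\|w_j-\tilde w_j\|\Big),\label{eq:A}\\
&\|x_n-\tilde x_n\|+\|z_n-\tilde z_n\|\nonumber\\
&\qquad\leq L\big(\eta^n\|x_0-\tilde x_0\|+\|z_0-\tilde z_0\|+\Delta\big),\label{eq:B}
\end{align}
where $\Delta=\sum_{j<n}(\|w_j-\tilde w_j\|+\|y_j-\tilde y_j\|)$. For an observable pair, \eqref{eq:B} holds without the term $\|z_0-\tilde z_0\|$. Inequality~\eqref{eq:A} also holds for solutions of~\eqref{eq:sys_z} in $\mathbb{Z}$ each of whose steps is nominal or belongs to some segment.
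\end{lem}

\section{Lower bounds}

We first introduce the example (Sec.~\ref{sec:example}) and then derive the limitations that it imposes (Sec.~\ref{sec:worst}).

\subsection{Example}\label{sec:example}

A target at position $z$ drifts along a line. A sensor at the known position $u$ on a parallel line at distance $d\geq0$ measures its range:
\begin{equation}\label{eq:ex}
x^+=z,\quad z^+=z+w_1,\quad y=\varphi(z-u)+w_2,
\end{equation}
where $\varphi(a)=\sqrt{d^2+a^2}$. All variables are scalar and unconstrained. The system is globally Lipschitz, and it is analytic for $d>0$.

Assumption~\ref{ass:V} holds with $V=|z-\tilde z|$, and Assumption~\ref{ass:W} holds with $W=|x-\tilde x|^2$, $\eta_{\mathrm w}=1/2$, all weights being identity matrices. In Definition~\ref{def:obs}, we take $S_{\mathrm o}=P_{\mathrm o}=1$, $Q_{\mathrm o}=121I_2$, $R_{\mathrm o}=121$, and $\eta_{\mathrm o}=1/2$. None of these constants depends on $N$. Hence MHE with a monitor satisfies~\eqref{eq:SM} for all large $N$.

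The sensor cannot tell $z$ from its mirror image $2u-z$. The next lemma shows that every segment forms an observable pair with at least one of these two candidates, provided they are at distance at least $2d$ from $u$. The proof is in Appendix~\ref{app:side}.

\begin{lem}\label{lem:side}
Consider two segments of~\eqref{eq:ex} of length $N\geq1$ with the same constant input $u$. Suppose that the first satisfies $z_0=\dots=z_{N-1}=z$ with $z\neq u$ and $|z-u|\geq2d$, and that the second satisfies $(\tilde z_{N-1}-u)(z-u)\geq0$. Then they form an observable pair.
\end{lem}

Note that the lemma leaves the last drift $w_{1,N-1}$ free.

\subsection{Worst-case analysis}\label{sec:worst}

\begin{thm}\label{thm:lower}
Let $N\in\I_{\geq1}$, $\lambda\in(0,1)$, $\eps\in[0,1]$, and $b>0$ with $b\geq2d$. Put $r_k=b(1+\eps)^k$. For every data-based estimator for~\eqref{eq:ex}, initialized at the origin, there are two trajectories, labeled $\pm$, with equal inputs, equal outputs, and $w_2\equiv0$, such that for all $k\in\I_{\geq0}$
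\begin{equation}\label{eq:lower}
\rho^\pm_{kN}\leq r_k,\qquad\max_\pm|\hat z_{kN}-z^\pm_{kN}|\geq\frac{1-\lambda}{2}G_kr_k.
\end{equation}
Consequently, every gain satisfies $C_{kN}\geq(1-\lambda)G_k/2$.
\end{thm}

We record some consequences before giving the proof.

\begin{itemize}
\item For $\eps=0$, the bounds $\rho^\pm_{kN}$ never exceed $b$, while the larger of the two errors grows at least linearly. This excludes~\eqref{eq:SM}, and also every nonlinear or practical version $e_t\leq\gamma(\rho_t)$ with a nondecreasing $\gamma:\mathbb{R}_{\geq0}\to\mathbb{R}_{\geq0}$.
\item For $\eps>0$, a constant gain is at least $(1-\lambda)/(2\eps)$. A longer horizon does not help.
\item Weak excitation is not the cause. Along both trajectories, $|\partial h/\partial z|\geq2/\sqrt5$ at all times, so both are uniformly locally observable. The theorem does not contradict local guarantees based on this property.
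\item For $d=0$, the bound on $C_{kN}$ persists on the compact sets $\mathbb{X}=\mathbb{Z}=\mathbb{U}=[-1,1]$, $\mathbb{W}=[-1,1]^2$, $\mathbb{Y}=[-3,3]$. Indeed, with $b=2^{-k}/(k+1)$ the construction below stays in these sets up to time $kN$.
\end{itemize}

\begin{pf*}{Proof of Theorem~\ref{thm:lower}.}
Let $x_0^\pm=0$ and $z_0^\pm=\pm b$, so that $\rho_0^\pm=r_0$. We build the trajectories window by window and write $b_k=(z^+_{kN}-z^-_{kN})/2$. Suppose that they have produced equal data before time $(k-1)N$, that $b_{k-1}\geq b$, and that $\rho^\pm_{(k-1)N}\leq r_{k-1}$.

On $\I_{[(k-1)N,kN-1]}$, let $u$ be the midpoint of the two parameters. Set all disturbances to zero, except for the last drifts $w^\pm_{1,kN-1}$, which we leave open. Both trajectories then produce the constant output $\varphi(b_{k-1})$ on this window, regardless of these drifts. Hence $\hat X_{kN}$ and $\hat z_{kN}$ are already determined, and they are the same for both.

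We \emph{select} the trajectory $+$ if the parameter of $\hat X_{kN}$ at time $kN-1$ is at least $u$, and the trajectory $-$ otherwise. The selected trajectory receives a last drift of size $(1-\lambda)r_k$, directed away from $u$. The other one receives none.

By Lemma~\ref{lem:side}, $kN$ is observable for the selected trajectory, which therefore satisfies
\[
\rho_{kN}\leq\lambda r_{k-1}+(1-\lambda)r_k\leq r_k.
\]
The other one satisfies $\rho_{kN}\leq(1+\eps)r_{k-1}=r_k$, whether or not $kN$ is observable for it. Moreover,
\begin{equation}\label{eq:step}
b_k=b_{k-1}+(1-\lambda)r_k/2,
\end{equation}
so the construction can be continued. Since $b_0=r_0$,
\[
b_k\geq\frac{1-\lambda}{2}\sum_{j=0}^kr_j=\frac{1-\lambda}{2}G_kr_k.
\]
The common estimate $\hat z_{kN}$ is at distance at least $b_k$ from one of $z^\pm_{kN}$, which proves~\eqref{eq:lower}. \qed
\end{pf*}

The construction can be restarted after each use of a monitor. Rare calls to it are therefore not enough.

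\begin{cor}\label{cor:queries}
Consider a deterministic estimator for~\eqref{eq:ex} that may query the monitor at times $t$ of its choice and use the answer from time $t+1$ on. Suppose that it has a constant gain $C$ for $\eps=0$, and let $n=\lceil2C/(1-\lambda)\rceil$. Then there is a trajectory on which it makes at least $j$ queries before time $(1+jn)N$, for every $j\in\I_{\geq0}$.
\end{cor}

\begin{pf}
We use no disturbances other than drifts in the last steps of the windows ending at multiples of $N$. Suppose that a trajectory has been fixed up to time $k_0N-1$, except for its last drift. Initially, $k_0=1$ and the choice is arbitrary. The open drift affects neither the data nor the monitor's answers before time $k_0N$.

Choose $b>0$ with $b\geq\max\{2d,\rho_{(k_0-1)N}\}$ and split the trajectory in two by the drifts $\pm b$. Then $b_{k_0}=b$ and $\rho^\pm_{k_0N}\leq2b$. Until the next query, we apply the induction step of the preceding proof with $r_k\equiv2b$. If there were no query in $\I_{[k_0N,(k_0+n)N-1]}$, then by~\eqref{eq:step} one of the errors at time $(k_0+n)N$ would be at least $b+n(1-\lambda)b>2bC$. This contradicts the gain $C$.

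Let $t$ be the time of the first query in that interval, and put $k_1=\lfloor t/N\rfloor+1\leq k_0+n$. We keep the trajectory $+$, complete its current window except for the last drift, and repeat the argument with $k_1$ in place of $k_0$. Each round takes at most $n$ windows and contains a query. \qed
\end{pf}

For constant parameters, \cite{Schiller2023d} use~\eqref{eq:obs} with the $j$th summand discounted by $\eta_{\mathrm o}^{n-1-j}$. Their Theorem~6 shows that, with a monitor and for large $N$, there are $C>0$ and $\lambda\in(0,1)$ such that
\begin{equation}\label{eq:SMconst}
e_t\leq C\Big(\lambda^\nu e_0+\sum_{j=0}^{t-1}\lambda^{\nu_j+\delta_j}\|w_j\|\Big)
\end{equation}
at all multiples $t$ of $N$. Here $j+\delta_j$ is the first of the times counted by $\nu_j$, or $t$ if $\nu_j=0$.

\begin{cor}\label{cor:const}
Consider~\eqref{eq:ex} without $w_1$. No data-based estimator satisfies~\eqref{eq:SMconst} on all trajectories, for any $N$, $C$, and $\lambda\in(0,1)$, with or without discounting in~\eqref{eq:obs}.
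\end{cor}

\begin{pf}
Generate the data and the auxiliary sequences $z^\pm_j$ by the rule in the proof of Theorem~\ref{thm:lower}, with $\eps=0$. Fix $t=kN$ and a sign. The data before time $t$ are also produced by $x_0=0$, the constant parameter $p=z^\pm_t$, and the noise $w_{2,j}=\varphi(z^\pm_j-u_j)-\varphi(p-u_j)$.

Consider a window in which this sign was selected. The estimated parameter and $p$ lie on the same side of $u$, and $|p-u|\geq b$. By~\eqref{eq:slope} in Appendix~\ref{app:side}, the last summand of~\eqref{eq:obs} alone dominates the left-hand side. This summand is not discounted, so the window is observable for $p$.

The sequence $z^\pm$ moves only in such windows, each time by at most $b$, and $\varphi$ is $1$-Lipschitz. Hence $e_0\leq b(1+\nu)$ and $|w_{2,j}|\leq b\nu_j$. As the pairs $(\nu_j,\delta_j)$ are distinct, the right-hand side of~\eqref{eq:SMconst} is at most
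\[
Cb\Big(\sup_{i\geq0}(1+i)\lambda^i+\sum_{i,\delta\geq0}i\lambda^{i+\delta}\Big)<\infty
\]
for both signs and all $k$. This contradicts $z^+_t-z^-_t\to\infty$. \qed
\end{pf}

\section{Moving horizon estimation}

We now return to the general system~\eqref{eq:sys}. We design a data-based scheme (Sec.~\ref{sec:design}) and show that it attains the order $G_k$ (Sec.~\ref{sec:analysis}).

\subsection{Design}\label{sec:design}

Let $\eps\in[0,1]$ and $\lambda\in(0,1/2]$. This also covers larger $\lambda$, since $\rho_t$ increases with $\lambda$. We call the parameter dynamics \emph{non-collapsing} if, possibly after enlarging the constant $L$ of Lemma~\ref{lem:traj},
\begin{equation}\label{eq:R}
\|z-\tilde z\|\leq L\|g^{(n)}(z)-g^{(n)}(\tilde z)\|
\end{equation}
for all $z,\tilde z\in\mathbb{Z}$, all $n$, and all inputs. Examples are constant parameters, random walks $g=z+Bw$, and $g=Az+Bw$ with orthogonal $A$. Define
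\[
q=\sqrt{1+\eps},\qquad\Lambda=12L^2/\lambda,\qquad K=19L^3/\lambda,
\]
and the bank size $M=\lceil\ln(4K/\eps)/\ln q\rceil$, with $M=\infty$ if $\eps=0$.

Given the data of a window of length $n$, indexed from zero, and a prior $(\bar x,\bar z)\in\mathbb{X}\times\mathbb{Z}$, we minimize
\begin{align}
&\Lambda\eta^n\|\tilde x_0-\bar x\|+\|\tilde z_0-\bar z\|\nonumber\\
&\quad+\Lambda\sum_{j=0}^{n-1}\big(\|\tilde w_j\|+\|\tilde y_j-y_j\|\big)\label{eq:MHE}
\end{align}
over all segments with the measured inputs. A minimizer exists, because the true segment is feasible, the feasible set is closed, and the cost is continuous and coercive in $(\tilde x_0,\tilde z_0,\tilde w)$. We use norms instead of their squares to keep all constants independent of $N$. Ties are broken by a fixed rule.

The residues $l\in\I_{[0,N-1]}$ of the time modulo $N$ are treated separately. Fix $l$, let $\tau_k=l+kN$, and call $\I_{[\tau_{k-1},\tau_k-1]}$ \emph{window} $k$. The estimate at time $\tau_0$ is the end point of the minimizer of~\eqref{eq:MHE} for $n=l$ and the prior $(\hat x_0,\hat z_0)$.

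At each time $\tau_s$, $s\geq0$, we start a \emph{filter} $s$ with the prior $(\bar x^s_s,\bar z^s_s)=(\hat x_{\tau_s},\hat z_{\tau_s})$ and the \emph{score} $H^s_s=0$. It is \emph{active} in the windows $k$ with $s<k\leq s+M$. At time $\tau_k$, $k\geq1$, the scheme proceeds as follows.
\begin{enumerate}
\item Each active filter $s$ solves~\eqref{eq:MHE} on window $k$ with the prior $(\bar x^s_{k-1},\bar z^s_{k-1})$. Let $J^s_k$ be the optimal cost.
\item It sets $\bar x^s_k$ to the final state of its minimizer, and
\begin{equation}\label{eq:score}
\bar z^s_k=g^{(N)}(\bar z^s_{k-1}),\quad H^s_k=\max\{qH^s_{k-1},J^s_k\}.
\end{equation}
\item Let $\pi(k)$ be an active filter with the least score, and call this score $m_k$. The scheme returns the minimizer of $\pi(k)$ as $\hat X_{\tau_k}$ and its end point as the estimate.
\end{enumerate}

A single filter never corrects its parameter prior, like the scheme of \cite{Muntwiler2023} and that of \cite{Schiller2024} on unobservable windows. Filter $s$ thus represents the guess that $\tau_s$ was the last observable time. Whereas the signals of supervisory observers forget old costs, the score~\eqref{eq:score} retains or amplifies them. Condition~\eqref{eq:obs} is never evaluated.

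\subsection{Stability analysis}\label{sec:analysis}

Let Assumptions~\ref{ass:V} and~\ref{ass:W} hold, and let the horizon satisfy
\begin{equation}\label{eq:N}
\eta^N\leq\frac{\lambda^3}{128L^5\Gamma}
\end{equation}
for some $\Gamma\geq1$. We abbreviate $E_k=e_{\tau_k}$ and $Z_k=\|\hat z_{\tau_k}-z_{\tau_k}\|$. Let $\omega_k$ be the sum of $\|w_j\|$ over window $k$, and put
\[
v_k=2L\Lambda\omega_k,\qquad D_k=\sum_{j=0}^kq^{-j}.
\]
Pairing consecutive terms gives $D_k\leq2G_k\leq4/\eps$. For the analysis, we continue $\bar z^s_k$ by nominal prediction after filter $s$ has become inactive.

The first two lemmas concern a single window and a single filter. They are proved in Appendix~\ref{app:single}.

\begin{lem}\label{lem:window}
Consider~\eqref{eq:MHE} with a prior whose state and parameter errors have the norms $\alpha$ and $\beta$. Let $\omega$ be the sum of $\|w_j\|$ over the window, $J$ the optimal cost, and $e$ the error of the end point of the minimizer. Then
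\begin{align}
J&\leq\Lambda\eta^n\alpha+\beta+\Lambda\omega,\label{eq:w1}\\
e&\leq L(\eta^n\alpha+\beta+J+\omega).\label{eq:w2}
\end{align}
If the minimizer and the true segment form an observable pair, then
\begin{equation}\label{eq:w3}
e\leq L(\eta^n\alpha+J/\Lambda+\omega).
\end{equation}
Finally, the nominal predictions from $\bar z$ and from the final parameter of the minimizer differ by at most $LJ$ at the end of the window and at all later times.
\end{lem}

\begin{lem}\label{lem:filter}
If filter $s$ is active in window $k$, then
\[
H^s_k\leq2L\Big(q^{k-s}E_s+\sum_{i=s+1}^kq^{k-i}v_i\Big).
\]
\end{lem}

The main difficulty is that the selected filter need not be the correct guess. Each restart from a wrong guess could multiply the error by a constant, which would lead to exponential growth. The next lemma shows that these losses only add up.

\begin{lem}\label{lem:tree}
If filter $s$ is active in window $k$, or if $s=k$, then
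\[
\|\bar z^s_k-\hat z_{\tau_k}\|\leq LD_kH^s_k.
\]
\end{lem}

\begin{pf}
The case $s=k$ is trivial. Let $s<k$ and $a=H^s_k$. Filter $s$ is active in every window $j\in\I_{[s+1,k]}$, so~\eqref{eq:score} gives $q^{k-j}m_j\leq q^{k-j}H^s_j\leq a$ for these $j$. Let $j_0$ be the largest $j\in\I_{[1,k]}$ with $q^{k-j}m_j>a$, and let $j_0=0$ if there is none. Then $j_0\leq s$.

We claim that $\pi(j)\geq j_0$ for all $j\in\I_{[j_0+1,k]}$. Otherwise, $\pi(j)<j_0<j$, so filter $\pi(j)$ is also active in window $j_0$. This yields
\[
m_j=H^{\pi(j)}_j\geq q^{j-j_0}H^{\pi(j)}_{j_0}\geq q^{j-j_0}m_{j_0}>q^{j-k}a,
\]
contrary to the maximality of $j_0$.

Since $j_0\leq\pi(j)<j$, the edges $\{j,\pi(j)\}$, $j\in\I_{[j_0+1,k]}$, form a tree on $\I_{[j_0,k]}$. By the last statement of Lemma~\ref{lem:window}, each edge satisfies
\[
\|\bar z^j_k-\bar z^{\pi(j)}_k\|\leq LJ^{\pi(j)}_j\leq Lm_j\leq Lq^{j-k}a.
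\]
The path from $s$ to $k$ in this tree uses each edge at most once. Summing along it and using $\bar z^k_k=\hat z_{\tau_k}$ proves the lemma. \qed
\end{pf}

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{ass:V} and~\ref{ass:W} hold, let $\lambda\in(0,1/2]$ and $\eps\in[0,1]$, and let $N$ satisfy~\eqref{eq:N} with $\Gamma\geq1$. Then the scheme of Section~\ref{sec:design} satisfies
\begin{equation}\label{eq:upper}
e_t\leq\frac{1824L^6}{\lambda^3}\,G_{\lfloor t/N\rfloor}\,\rho_t
\end{equation}
for all initial guesses, all trajectories, and all $t$ with $G_{\lfloor t/N\rfloor}\leq\Gamma$. If~\eqref{eq:R} holds, then~\eqref{eq:upper} holds for all $t\in\I_{\geq0}$, already for $\Gamma=1$.
\end{thm}

Again, we discuss the statement first.

\begin{itemize}
\item System~\eqref{eq:ex} satisfies~\eqref{eq:R}. For all sufficiently large $N$, its optimal data-based gain at time $kN$ is therefore of exact order $\min\{k+1,1/\eps\}$, with constants independent of $k$, $\eps$, and $N$.
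\item For $\eps>0$, the choice $\Gamma=2/\eps$ covers all times without~\eqref{eq:R}. The gain is $O(1/\eps)$, and each step requires $M=O(\eps^{-1}\ln(2/\eps))$ problems of horizon $O(\ln(2/\eps))$. For $\eps=0$, the bank grows by one filter per window.
\item Let $\eps=1/(2n)$, and suppose that any $n$ consecutive windows of each residue include an observable one. The product of their factors $a_t$ is at most $\exp(1/2)/2<1$. Hence~\eqref{eq:upper} then forgets the initial error and past disturbances exponentially.
\item We do not know whether the dependence of $N$ on $\Gamma$ is necessary when~\eqref{eq:R} fails.
\end{itemize}

\begin{pf*}{Proof of Theorem~\ref{thm:upper}.}
Fix the residue $l$ and define
\[
R_k=2L\Lambda\rho_{\tau_k},\qquad S_0=R_0,\qquad S_k=q^2R_{k-1}+v_k.
\]
By~\eqref{eq:rho}, $R_k=S_k$ unless $\tau_k$ is observable, and $R_k\geq\lambda q^{-2}S_k$ in any case. Since $q^2\leq2$, we obtain
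\begin{equation}\label{eq:RS}
R_k\geq\lambda S_k/2,\qquad S_{k+1}\geq\lambda S_k.
\end{equation}
With $m_0:=0$, we prove by induction on $k$ that
\begin{align}
&m_k\leq2LS_k,\qquad Z_k\leq3L^2D_kS_k,\label{eq:Ia}\\
&E_k\leq KD_kS_k,\label{eq:Ib}\\
&E_k\leq R_k\quad\text{if $k=0$ or $\tau_k$ is observable}.\label{eq:Ic}
\end{align}
The induction runs over all $k$ if~\eqref{eq:R} holds, and as long as $G_k\leq\Gamma$ otherwise. Inequalities~\eqref{eq:Ib}, \eqref{eq:RS}, and $D_k\leq2G_k$ then give $E_k\leq(8KL\Lambda/\lambda)G_k\rho_{\tau_k}$, which is~\eqref{eq:upper}.

For $k=0$, \eqref{eq:w1} and~\eqref{eq:w2} yield $E_0\leq2L\Lambda\rho_l=R_0$, which implies all claims. Now let $k\geq1$ and assume them for all smaller indices.

\emph{Step 1: the parameter error.} Let $\sigma<k$ be the largest index such that $\sigma=0$ or $\tau_\sigma$ is observable. The filter $s=\max\{\sigma,k-M\}$ is active in window $k$. No $\tau_i$ with $s<i<k$ is observable, and hence
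\[
S_k=q^{2(k-s)}R_s+\sum_{i=s+1}^kq^{2(k-i)}v_i.
\]
If $s=\sigma$, then $E_s\leq R_s$ by~\eqref{eq:Ic}. Otherwise, $\eps>0$, $k-s=M$, and $R_s=S_s$, so that~\eqref{eq:Ib} gives $E_s\leq(4K/\eps)R_s\leq q^MR_s$. In both cases $E_s\leq q^{k-s}R_s$, and thus
\[
q^{k-s}E_s+\sum_{i=s+1}^kq^{k-i}v_i\leq S_k.
\]
Lemma~\ref{lem:filter} yields $m_k\leq H^s_k\leq2LS_k$, and~\eqref{eq:A} yields $\|\bar z^s_k-z_{\tau_k}\|\leq LS_k$. By Lemma~\ref{lem:tree}, $Z_k\leq2L^2D_kS_k+LS_k$. This proves~\eqref{eq:Ia}.

\emph{Step 2: the state error.} We trace the current estimate back through the filters from which it descends. Let $k_0=k$ and $k_{i+1}=\pi(k_i)$, until zero is reached. For $j\in\I_{[k_{i+1}+1,k_i]}$, put $s_j=k_{i+1}$; this filter is active in window $j$. Let $J_j$ be its optimal cost in that window, and let $\alpha_{j-1},\beta_{j-1}$ be the norms of the state and parameter errors of its prior. Let $\alpha_k=\|\hat x_{\tau_k}-x_{\tau_k}\|$.

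For $j<k$, either $s_{j+1}=s_j$, or $s_{j+1}=j$ and $s_j=\pi(j)$. In both cases, the state prior used in window $j+1$ is the final state of the minimizer of $s_j$ in window $j$. For $j=k$, this final state is $\hat x_{\tau_k}$. With $\kappa=L\eta^N\leq\lambda/2$, \eqref{eq:w2} therefore gives
\begin{equation}\label{eq:alpha}
\alpha_j\leq\kappa\alpha_{j-1}+L(\beta_{j-1}+J_j+\omega_j),\quad j\in\I_{[1,k]}.
\end{equation}

Let $T_j=\lambda^{j-k}S_k$. This sequence is nonincreasing, and $S_j\leq T_j$ for $j\leq k$ by~\eqref{eq:RS}. Scores never decrease, so~\eqref{eq:Ia} implies $H^{s_j}_j\leq m_{k_i}\leq2LT_j$ for $j\in\I_{[k_{i+1}+1,k_i]}$. Together with $\Lambda\omega_j\leq v_j\leq S_j$, this shows
\begin{equation}\label{eq:Jw}
J_j+\Lambda\omega_j\leq3LT_j,\quad j\in\I_{[1,k]}.
\end{equation}
By Lemma~\ref{lem:tree} at the index $j-1$ and by~\eqref{eq:Ia}, we also have
\begin{equation}\label{eq:beta}
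\beta_{j-1}\leq Z_{j-1}+LD_kH^{s_j}_{j-1}\leq5L^2D_kT_{j-1}.
\end{equation}

Let $B\geq0$ be any number with $\beta_j\leq\lambda^{j-k}B$ for all $j\in\I_{[0,k-1]}$. Then
\begin{equation}\label{eq:AB}
\alpha_j\leq\lambda^{j-k}A,\qquad A:=2L(B+3LS_k)/\lambda,
\end{equation}
for all $j\in\I_{[0,k]}$. Indeed, $\alpha_0\leq E_0\leq T_0\leq\lambda^{-k}A$. If~\eqref{eq:AB} holds for $j-1$, then by~\eqref{eq:Jw} each of the two terms in~\eqref{eq:alpha} is at most $\lambda^{j-k}A/2$.

By~\eqref{eq:beta}, we may take $B=5L^2D_kS_k$, for which
\begin{equation}\label{eq:A1}
A\leq16L^3D_kS_k/\lambda.
\end{equation}
Hence $E_k=\alpha_k+Z_k\leq KD_kS_k$, which is~\eqref{eq:Ib}.

\emph{Step 3: observable windows.} Suppose that $\tau_k$ is observable. From~\eqref{eq:w3}, \eqref{eq:Jw}, and~\eqref{eq:AB},
\begin{equation}\label{eq:obs_step}
E_k\leq\kappa\alpha_{k-1}+\frac{3L^2}{\Lambda}S_k\leq\frac{\kappa A}{\lambda}+\frac{\lambda}{4}S_k.
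\end{equation}
Note that $\kappa\leq\lambda^3/(128L^4\Gamma)$ by~\eqref{eq:N}. If $G_k\leq\Gamma$, then $D_k\leq2\Gamma$, and~\eqref{eq:A1} gives $\kappa A/\lambda\leq\lambda S_k/4$. Thus $E_k\leq\lambda S_k/2\leq R_k$.

If instead~\eqref{eq:R} holds, we choose $B$ differently. For $j<k$, let $\zeta_j$ be the parameter prior of filter $s_{j+1}$ at time $\tau_j$, and let $\zeta_k=\hat z_{\tau_k}$. Let $P_j$ denote nominal prediction from $\tau_j$ to $\tau_k$. The point $\zeta_i$ is either the nominal successor of $\zeta_{i-1}$ or the final parameter of the minimizer of $s_i$ in window $i$. Lemma~\ref{lem:window} and~\eqref{eq:A} hence give
\begin{align*}
\|P_i(\zeta_i)-P_{i-1}(\zeta_{i-1})\|&\leq LJ_i,\\
\|P_i(z_{\tau_i})-P_{i-1}(z_{\tau_{i-1}})\|&\leq L\omega_i.
\end{align*}
We combine these bounds with~\eqref{eq:R} and~\eqref{eq:Jw}. Since $\lambda\leq1/2$ implies $\sum_{i>j}T_i\leq T_j$, we obtain
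\[
\beta_j\leq L\Big(Z_k+L\sum_{i=j+1}^k(J_i+\omega_i)\Big)\leq LE_k+3L^3T_j.
\]
We may thus take $B=LE_k+3L^3S_k$, for which $A\leq(2L^2E_k+12L^4S_k)/\lambda$. Now~\eqref{eq:obs_step} yields
\[
E_k\leq\frac{E_k}{128}+\frac{11\lambda}{32}S_k,
\]
and again $E_k\leq\lambda S_k/2\leq R_k$. This proves~\eqref{eq:Ic} and completes the induction. \qed
\end{pf*}

\appendix

\section{Proof of Lemma~\ref{lem:traj}}\label{app:traj}

\begin{pf}
Summing~\eqref{eq:V} and using the bounds on $V$ gives~\eqref{eq:A} with a constant $L_1$ independent of $n$. This only requires each step $(z,u,w)$ to be part of some point of $\mathbb{D}$, which by Assumption~\ref{ass:V} includes nominal steps.

Choose $\eta\in(0,1)$ with $\eta^2\geq\max\{\eta_{\mathrm w},\eta_{\mathrm o}\}$. Iterating~\eqref{eq:W} and taking square roots yields
\[
\|x_n-\tilde x_n\|\leq L_2\Big(\eta^n\|x_0-\tilde x_0\|+\frac{\max_{j\leq n}\|z_j-\tilde z_j\|}{\sqrt{1-\eta_{\mathrm w}}}+\Delta\Big)
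\]
with $L_2$ independent of $n$. Inserting~\eqref{eq:A} gives~\eqref{eq:B}. For an observable pair, the square root of~\eqref{eq:obs} gives $\|z_0-\tilde z_0\|\leq L_3(\eta^n\|x_0-\tilde x_0\|+\Delta)$, which we insert into~\eqref{eq:B}. It remains to choose $L\geq1$ above all resulting constants. \qed
\end{pf}

\section{Proof of Lemma~\ref{lem:side}}\label{app:side}

\begin{pf}
For $a\in\mathbb{R}$ and $c>0$ with $c\geq2d$, we have $\varphi(a)+\varphi(c)\leq|a|+c+2d\leq2(|a|+c)$. Therefore
\begin{equation}\label{eq:slope}
|\varphi(a)-\varphi(c)|=\frac{|a^2-c^2|}{\varphi(a)+\varphi(c)}\geq\frac12\big||a|-c\big|.
\end{equation}
By symmetry, we may assume that $c:=z-u>0$. Let $a_j=\tilde z_j-u$, so that $a_{N-1}\geq0$, and define $\Omega\geq0$ by
\[
\Omega^2=\sum_{j=0}^{N-1}\big(\|w_j-\tilde w_j\|^2+|y_j-\tilde y_j|^2\big).
\]
By~\eqref{eq:slope}, each $j\in\I_{[0,N-1]}$ satisfies
\[
\big||a_j|-c\big|\leq2\big(|y_j-\tilde y_j|+|w_{2,j}-\tilde w_{2,j}|\big)\leq3\Omega.
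\]
If $a_0\geq0$, this gives $|\tilde z_0-z|\leq3\Omega$. If $a_0<0$, there is a $j\leq N-2$ with $a_j<0\leq a_{j+1}$. Since $w_{1,j}=0$, we get $|a_j|\leq a_{j+1}-a_j=\tilde w_{1,j}\leq\Omega$, and hence $c\leq4\Omega$. It follows that
\[
|\tilde z_0-z|=|a_0|+c\leq3\Omega+2c\leq11\Omega.
\]
In both cases $|\tilde z_0-z|^2\leq121\Omega^2$, which implies~\eqref{eq:obs}. \qed
\end{pf}

\section{Proofs of Lemmas~\ref{lem:window} and~\ref{lem:filter}}\label{app:single}

\begin{pf*}{Proof of Lemma~\ref{lem:window}.}
The right-hand side of~\eqref{eq:w1} is the cost of the true segment. For the minimizer and the true segment, the triangle inequality and $\Lambda\geq1$ give
\begin{align*}
\eta^n\|\tilde x_0-x_0\|+\|\tilde z_0-z_0\|+\Delta&\leq\eta^n\alpha+\beta+J+\omega,\\
\eta^n\|\tilde x_0-x_0\|+\Delta&\leq\eta^n\alpha+J/\Lambda+\omega.
\end{align*}
Lemma~\ref{lem:traj} now yields~\eqref{eq:w2} and~\eqref{eq:w3}. For the last statement, continue the parameter sequence of the minimizer nominally and compare it with the nominal prediction from $\bar z$. By~\eqref{eq:A}, they differ by at most $L(\|\tilde z_0-\bar z\|+\sum_j\|\tilde w_j\|)\leq LJ$. \qed
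\end{pf*}

\begin{pf*}{Proof of Lemma~\ref{lem:filter}.}
Let $c_j=E_s+\sum_{i=s+1}^jv_i$, and let $\alpha_j,\beta_j$ be the norms of the errors of $\bar x^s_j,\bar z^s_j$. By~\eqref{eq:A}, $\beta_{j-1}\leq Lc_{j-1}$, and hence $\beta_{j-1}+\Lambda\omega_j\leq Lc_j$ for $j\in\I_{[s+1,k]}$. Moreover, \eqref{eq:N} implies $\Lambda\eta^N\leq1/(4L)$.

Suppose that $\alpha_{j-1}\leq4L^2c_{j-1}$, which holds for $j=s+1$. Then
\[
\Lambda\eta^N\alpha_{j-1}+\beta_{j-1}+\Lambda\omega_j\leq2Lc_j.
\]
Thus $J^s_j\leq2Lc_j$ by~\eqref{eq:w1} and $\alpha_j\leq4L^2c_j$ by~\eqref{eq:w2}. By induction, both bounds hold for all $j\in\I_{[s+1,k]}$. The claim follows from $H^s_k=\max_{s<j\leq k}q^{k-j}J^s_j$, because $q^{k-j}\leq q^{k-i}$ for $i\leq j$. \qed
\end{pf*}

\end{document}
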